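# Generating Clean Examples from Noisy Data using Weighted Sample Averages: the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples corrupted by class-conditional noise are needed to build new examples whose classes are correct with high probability. For a target hyperplane of margin $\gamma$, Stempfel, Ralaivola and Denis build $n$ such points, of margin $\gamma/17$, from $O(\gamma^{-2}\ln(n/\delta))$ examples. We show that, for every $\theta\in[0,1]$, weighted sample averages achieve margin $\theta\gamma$ from
$$O\left(\frac{\ln(n/\delta)}{\gamma\,(\gamma+\sqrt{1-\theta^2})}\right)$$
examples. Any fixed fraction $\theta<1$ of the margin therefore costs only $1/\gamma$, and $1/\gamma^2$ pays for the whole margin. For $\delta\le\gamma^5$, no procedure producing even one point can do better by more than a constant factor. For $\theta<1$ we also determine the exact leading constant at high confidence. All the constructions run in polynomial time and can be used with kernels.

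## 1 Introduction

One way to cope with mislabelled data is to replace them by synthetic data that can be trusted. We consider this approach for binary classification, when each label is flipped at a rate that depends on its class, as happens with a diagnostic test whose sensitivity and specificity differ. If the classes are linearly separable, an average of examples of one class belongs to that class, and averaging also attenuates the noise.

The Sample Average Machine (SAM) of Stempfel, Ralaivola and Denis [1] is built on this observation. Their main result, Theorem 2 of [1], produces $n$ correctly labelled points from a sample of order $\gamma^{-2}\ln(n/\delta)$, and loses a factor 17 in the margin. The order $\gamma^{-2}$ looks natural: it is the cost of estimating a mean vector to accuracy $\gamma$, and also the cost of learning the target.

We show that clean examples are much cheaper. For fixed nonzero noise rates and fixed $\theta<1$, the optimal sample size for generating a point of margin $\theta\gamma$ is
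$$(1+o(1))\,\frac{\ln(1/\delta)}{\kappa\,\gamma\sqrt{1-\theta^2}}$$
when $\gamma\to0$ and $\ln(1/\delta)/\ln(1/\gamma)\to\infty$. Here $\kappa$ is a Kullback–Leibler divergence determined by the noise rates. Non-asymptotic upper and lower bounds cover the whole range of $\theta$, including $\theta=1$.

Section 2 defines the problem and discusses earlier work. Section 3 constructs the new examples and bounds their margins. Section 4 proves the lower bounds.

## 2 Notation and Definition of the Problem

The input space $\mathcal X$ is a separable real Hilbert space, of infinite dimension in the lower bounds. As in [1], examples have unit norm, hyperplanes pass through the origin, and the noise rates are known.

**Definition 1 (Margin).** *Let $\mathbf w^*$ be a unit vector, called the target. A labelled point $(\mathbf v,y)\in\mathcal X\times\{-1,+1\}$ has margin $t\ge0$ if $y\,\mathbf w^*\cdot\mathbf v>0$ and $y\,\mathbf w^*\cdot\mathbf v\ge t\|\mathbf v\|$. A distribution is $\gamma$-separable with target $\mathbf w^*$ if almost all its examples have margin $\gamma$.*

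Margin $0$ thus means that the label is correct. Since $(\mathbf v,-1)$ and $(-\mathbf v,+1)$ have the same margin, a point given without a label is understood to be labelled $+1$.

**Definition 2 (Class-conditional noise).** *Let $\eta^+,\eta^-\ge0$ satisfy $\rho=1-\eta^+-\eta^->0$. A noisy sample $\mathcal S^{\boldsymbol\eta}=\{(\mathbf x_i,y_i^{\boldsymbol\eta})\}_{i=1}^m$ is obtained from an i.i.d. sample $\{(\mathbf x_i,y_i)\}_{i=1}^m$ by flipping each $y_i$ independently with probability $\eta^{y_i}$. We write $Q_y$ for the law of the observed label when the true label is $y$.*

The noise enters our bounds through
$$\bar\eta=\max(\eta^+,\eta^-),\qquad \nu=\frac{1-\bar\eta}{\rho^2},\qquad \kappa_y=\mathrm{KL}(Q_y\|Q_{-y}),\qquad \kappa=\min(\kappa_+,\kappa_-).$$
Note that $1/\rho\le\nu\le1/\rho^2$. Throughout, $0<\gamma\le1$, $0<\delta<1$, $0\le\theta\le1$ and
$$s=\sqrt{1-\theta^2}.$$

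**Definition 3 (Optimal sample size).** *$m^*(\gamma,\theta,\delta)$ is the least $m$ for which some procedure, possibly randomized, has the following property. For every $\gamma$-separable distribution and target, it turns $m$ noisy examples into a labelled point that has margin $\theta\gamma$ with probability at least $1-\delta$.*

Theorem 2 of [1] states that $128^2\ln(8n/\delta)/(\gamma^2\rho)$ examples yield a point of margin $\gamma/17$ for each of $n$ given hyperplanes. The factor $1/\rho$ there should be $1/\rho^2$ (see Remark 2).

Averages were used earlier as noise-tolerant perceptron updates [2, 3]. The closest later result that we know is Proposition 3 of Louche and Ralaivola [4]. It treats several classes and holds uniformly over classifiers, but it uses order $\varepsilon^{-2}$ examples or more to lose only $\varepsilon$ in the margin. Unbiased label correction [5] and mean-operator methods [6, 7] estimate averages with error of order $m^{-1/2}$, which again leads to $m\approx\gamma^{-2}$. One could also learn the target first. The efficient learners of [8, 9] use $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples for excess error $\varepsilon$, and $\Omega(\gamma^{-2})$ examples are necessary for learning even without noise. We know of no earlier dimension-free bound below $\gamma^{-2}$ for generating clean points, and of no earlier lower bound.

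## 3 Weighted Sample Averages

### 3.1 High Level Description

Put $\mathbf z_i=y_i\mathbf x_i$ and $a_i=\mathbf w^*\cdot\mathbf z_i\in[\gamma,1]$. Along $\mathbf w^*$, a noisy estimate of $\sum_i\mathbf z_i$ has mean $\sum_ia_i$ and variance of order $\sum_ia_i^2\le\sum_ia_i$. Its sign is therefore reliable as soon as $m\gamma$ is large, although its error in norm may far exceed its component along $\mathbf w^*$. We use this in three ways.

1. *Shifted averages* are small modifications of the points computed by SAM. They have margin $\gamma/2$.
2. *Median averages* give less weight to examples far from a central example. They achieve the optimal order of sample size for every $\theta$.
3. *Likelihood averages* replace labels by log-likelihood ratios and use spectral weights. They achieve the optimal constant.

> **Algorithm 1** Generation of clean examples
>
> **Input:** $\gamma$, $\theta$, $\boldsymbol\eta$, $\mathcal S^{\boldsymbol\eta}$, and hyperplanes $\mathbf w_1,\dots,\mathbf w_n$ chosen independently of the label noise (for instance at random, as in SAM).
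>
> For each $k$, keep the examples on the more populated of the two sides $\{\mathbf w_k\cdot\mathbf x\ge0\}$ and $\{\mathbf w_k\cdot\mathbf x<0\}$. Output their median average (2), or their likelihood average (3), with label $+1$.

Several ingredients are borrowed. The unbiased labels are those of [1, 5]. Adding a global mean as a correction vector goes back to Bylander [2]. The choice of a centre by its median distance follows Nemirovski and Yudin, as developed in [10], and the truncated weights are Huber's [11]. The analysis of likelihood averages uses Chernoff's method [12].

### 3.2 Generation of the New Examples

In the rest of Section 3, the clean sample and the hyperplanes are fixed, and probabilities refer to the noise alone. Let
$$\hat y_i=\frac{y_i^{\boldsymbol\eta}+\eta^+-\eta^-}{\rho},\qquad \xi_i=y_i\hat y_i .$$
Then $\mathbb E\xi_i=1$ and $\hat y_i\mathbf x_i=\xi_i\mathbf z_i$.

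**Shifted Averages.** A side $H$ of a hyperplane and a class $y$ define a cell $Z$, the set of points of $H$ of class $y$. Each hyperplane has four cells. SAM estimates the clean average $\hat{\boldsymbol\mu}(Z)=\frac1m\sum_{\mathbf x_i\in Z}\mathbf x_i$ by the first term of
$$\boldsymbol\mu^\tau(Z)=\frac1m\sum_{\mathbf x_i\in H}\frac{1+y\hat y_i}{2}\,\mathbf x_i+\frac{\tau y}{m}\sum_{i=1}^m\hat y_i\mathbf x_i. \tag{1}$$
The second term, with $0<\tau\le1/2$, is our shift.

**Median Averages.** For unit vectors let $d(\mathbf x,\mathbf x')=\min(\|\mathbf x-\mathbf x'\|,\|\mathbf x+\mathbf x'\|)$. This is a pseudometric bounded by $\sqrt2$. Let $r_j$ be the least radius such that the closed $d$-ball around $\mathbf x_j$ contains at least $m/2$ examples, counted with multiplicity. Choose an index $o$ minimizing $r_j$, and put
$$r=r_o,\qquad d_i=d(\mathbf x_i,\mathbf x_o),\qquad I=\{i:d_i\le r\}.$$
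Let $\epsilon_i$ be a sign with $\|\epsilon_i\mathbf x_i-\mathbf x_o\|=d_i$. The median average is
$$\mathbf v=\begin{cases}\big(\sum_{i\in I}\epsilon_i\hat y_i\big)\,\mathbf x_o&\text{if }r<2\gamma,\\[2pt] \sum_{i=1}^m c_i\hat y_i\mathbf x_i,\quad c_i=r/\max(r,d_i),&\text{if }r\ge2\gamma.\end{cases} \tag{2}$$

**Likelihood Averages.** Suppose that $\eta^+,\eta^->0$ and $\theta<1$. Let $\Sigma=\frac1m\sum_i\mathbf x_i\otimes\mathbf x_i$, and let $\Pi$ be the orthogonal projection onto the span of its eigenvectors with eigenvalue at least $\sqrt\gamma$. The likelihood average is
$$\mathbf v=\sum_{i=1}^m\frac{s}{1-\theta\|\Pi\mathbf x_i\|}\,\ln\frac{Q_+(y_i^{\boldsymbol\eta})}{Q_-(y_i^{\boldsymbol\eta})}\;\mathbf x_i. \tag{3}$$

The coefficients in (1)–(3) can be computed in polynomial time from inner products alone.

**Concentration of the Averages.** We use Bernstein's inequality in Hilbert space.

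**Theorem 1 (from [13, Theorem 3.4]).** *Let $X_1,\dots,X_m$ be independent centred random vectors in a separable Hilbert space, with $\|X_i\|\le B$ and $\sum_i\mathbb E\|X_i\|^2\le V$. For every $L>0$, with probability at least $1-2e^{-L}$,*
$$\Big\|\sum_iX_i\Big\|\le\sqrt{2VL}+\tfrac23BL .$$

**Lemma 1.** *Let $L>0$ and $K=\nu L$. For fixed vectors $\mathbf u_i$, with probability at least $1-2e^{-L}$,*
$$\Big\|\sum_i(\xi_i-1)\mathbf u_i\Big\|\le\Big(8K\sum_i\|\mathbf u_i\|^2\Big)^{1/2}+\tfrac43K\max_i\|\mathbf u_i\|. \tag{4}$$
*For fixed numbers $b_i\in[0,B]$, with probability at least $1-2e^{-L}$,*
$$\Big|\sum_i\xi_ib_i-\sum_ib_i\Big|\le\tfrac18\sum_ib_i+18KB. \tag{5}$$

*Proof.* The two possible values of $\xi_i$ are $2/\rho$ apart, so $|\xi_i-1|\le2/\rho\le2\nu$. Its variance is $4\eta^{y_i}(1-\eta^{y_i})/\rho^2$. This is at most $4\nu$, because the smaller noise rate is less than $1-\bar\eta$. Theorem 1 gives (4). For (5), let $S=\sum_ib_i$, and use $\sum_ib_i^2\le BS$ and $\sqrt{8KBS}\le S/8+16KB$. ∎

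### 3.3 Margins for the New Examples

We begin with the points closest to those of [1]. All four cells of every hyperplane can be used, however small they are.

**Proposition 1.** *Fix $n$ hyperplanes and $0<\tau\le1/2$. If $m\ge80\,\nu\ln(16n/\delta)/(\tau^2\gamma)$, then with probability at least $1-\delta$ the following holds for each of the $4n$ cells $Z$. The point $\boldsymbol\mu^\tau(Z)$, labelled by the class of $Z$, has margin $\gamma/2$, and $\|\boldsymbol\mu^\tau(Z)-\hat{\boldsymbol\mu}(Z)\|\le4\tau/3$.*

*Proof.* Let $Z$ be defined by $H$ and $y$, and write $y\boldsymbol\mu^\tau(Z)=\bar{\mathbf v}+\boldsymbol\Delta$ with
$$\bar{\mathbf v}=\frac1m\sum_i\big(\mathbb 1_Z(\mathbf x_i)+\tau\big)\mathbf z_i,\qquad \boldsymbol\Delta=\frac1m\sum_i\big(\tfrac12\mathbb 1_H(\mathbf x_i)+\tau\big)(\xi_i-1)\mathbf z_i .$$
Let $\bar a=\frac1m\sum_ia_i\ge\gamma$ and $L=\ln(16n/\delta)$. Since $a_i^2\le a_i$ and $K/m\le\tau^2\gamma/80$, two applications of (4) give
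$$|\mathbf w^*\cdot\boldsymbol\Delta|\le\sqrt{\frac{8K\bar a}{m}}+\frac{4K}{3m}\le\frac{\tau\bar a}3,\qquad \|\boldsymbol\Delta\|\le\sqrt{\frac{8K}m}+\frac{4K}{3m}\le\frac\tau3 .$$
These hold for all cells with probability at least $1-16ne^{-L}=1-\delta$. If $\pi$ is the fraction of examples in $Z$, then
$$\mathbf w^*\cdot(\bar{\mathbf v}+\boldsymbol\Delta)\ge\gamma(\pi+2\tau/3),\qquad \|\bar{\mathbf v}+\boldsymbol\Delta\|\le\pi+4\tau/3 .$$
This gives the margin. The distance bound follows from $\|\bar{\mathbf v}-y\hat{\boldsymbol\mu}(Z)\|\le\tau$. ∎

*Remark 1.* The shift cannot be omitted. Fix noise rates with $\eta^->0$. Put mass $1/2$ on a positive point with $\mathbf w^*\cdot\mathbf x=\gamma$ and mass $1/2$ on the negative point $-\mathbf w^*$, and let $H$ contain both. For the positive cell, $\mathbf w^*\cdot\boldsymbol\mu^0(Z)$ is an average of bounded i.i.d. variables with mean $\gamma/2$ and variance bounded below. By the Berry–Esseen theorem, it is negative with probability bounded away from zero for all large $m\le\gamma^{-2}$.

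To approach the full margin, we use the fact that an average of dispersed unit vectors is short. Normalizing it gains some margin, which can offset the noise. The weights in (2) guarantee this dispersion.

**Lemma 2.** *If $r\ge2\gamma$, then $\sum_ic_i(1-\mathbf e\cdot\mathbf z_i)\ge mr^2/32$ for every unit vector $\mathbf e$.*

*Proof.* Let $f_i=d(\mathbf x_i,\mathbf e)$, so that $1-\mathbf e\cdot\mathbf z_i=\frac12\|\mathbf z_i-\mathbf e\|^2\ge f_i^2/2$. If $d(\mathbf e,\mathbf x_o)\ge3r/2$, every $i\in I$ has $c_i=1$ and $f_i\ge r/2$, so the sum is at least $mr^2/16$.

Suppose that $d(\mathbf e,\mathbf x_o)<3r/2$. The examples with $f_i<r/2$ are at pairwise distance less than $r$, so by minimality of $r$ there are fewer than $m/2$ of them. Every other example has $d_i\le f_i+3r/2\le4f_i$, and hence $c_if_i^2\ge\min(f_i^2,rf_i/4)\ge r^2/8$. Summing over these examples gives the claim. ∎

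**Proposition 2.** *If $m\ge\dfrac{6000\,\nu\ln(8/\delta)}{\gamma(\gamma+s)}$, then the median average has margin $\theta\gamma$ with probability at least $1-\delta$.*

*Proof.* Take $L=\ln(8/\delta)$ and $K=\nu L$, so that $m\ge3000K$. We apply Lemma 1 at most four times, and work on the event that all these applications succeed.

Suppose that $r<2\gamma$. For $i\in I$, the numbers $\mathbf w^*\cdot\epsilon_i\mathbf x_i$ and $\mathbf w^*\cdot\mathbf x_o$ have absolute value at least $\gamma$ and differ by less than $2\gamma$. Hence $\epsilon_iy_i=y_o$ and $\mathbf v=(\sum_{i\in I}\xi_i)\mathbf z_o$. By (5), $\sum_{i\in I}\xi_i\ge7m/16-18K>0$, so $\mathbf v$ has margin $\gamma$.

Now let $r\ge2\gamma$. Let $\mathbf e$ be the direction of $\sum_ic_i\mathbf z_i$, or any unit vector if this sum is zero. Define
$$W=\sum_ic_i,\quad T=\sum_ic_i\xi_i,\quad G=\sum_ic_i(1-\mathbf e\cdot\mathbf z_i),\quad g=\sum_ic_i\xi_i(1-\mathbf e\cdot\mathbf z_i).$$
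Then $W\ge m/2$ and $G=W-\|\sum_ic_i\mathbf z_i\|\le W$. Two applications of (5) give
$$T\ge\tfrac78W-18K\ge\tfrac m4,\qquad |g-G|\le\tfrac18G+36K .$$

*The norm of $\mathbf v$.* We have $\mathbf e\cdot\mathbf v=T-g\le T-\frac78G+36K$. Since $2T\ge\frac74G-36K$, we also have
$$-\mathbf e\cdot\mathbf v=T+g-2T\le T-\tfrac58G+72K .$$
The vectors $\mathbf u_i=c_i(\mathbf z_i-(\mathbf e\cdot\mathbf z_i)\mathbf e)$ sum to zero, have norm at most 1, and satisfy $\sum_i\|\mathbf u_i\|^2\le2G$. The component of $\mathbf v$ orthogonal to $\mathbf e$ is therefore $\sum_i(\xi_i-1)\mathbf u_i$. By (4), its norm is at most $4\sqrt{KG}+\frac43K\le\frac18G+34K$. Adding the two components,
$$\|\mathbf v\|\le T-\tfrac12G+106K. \tag{6}$$

*The component along the target.* Put $b_i=c_i(a_i-\gamma)$ and $h=a_o-\gamma$. Since $|a_i-a_o|\le d_i$ and $c_id_i\le r$,
$$0\le b_i\le h+r\le(h-r)_++2r,\qquad \sum_ib_i\ge\sum_{i\in I}(a_i-\gamma)\ge\frac m2(h-r)_+ .$$
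By (5),
$$\mathbf w^*\cdot\mathbf v-\gamma T=\sum_i\xi_ib_i\ge\Big(\frac{7m}{16}-18K\Big)(h-r)_+-36Kr\ge-36Kr. \tag{7}$$

*Conclusion.* Combining (6), (7), Lemma 2 and $\gamma\le r/2$,
$$\begin{aligned}\mathbf w^*\cdot\mathbf v-\theta\gamma\|\mathbf v\|&\ge\gamma\Big((1-\theta)T+\frac{\theta G}2\Big)-89Kr\\&\ge\frac{m\gamma}{64}\big(16(1-\theta)+\theta r^2\big)-89Kr .\end{aligned}$$
Using $r^2\le2$, $s^2\le2(1-\theta)$ and $r\ge2\gamma$,
$$16(1-\theta)+\theta r^2\ge14(1-\theta)+r^2\ge\Big(7s^2+\frac{r^2}2\Big)+\frac{r^2}2\ge r(s+\gamma).$$
Thus $\mathbf w^*\cdot\mathbf v-\theta\gamma\|\mathbf v\|\ge(6000/64-89)Kr>0$. ∎

The next proposition gives an error exponent that Section 4 shows to be optimal.

**Proposition 3.** *Fix $\eta^+,\eta^->0$, $\theta<1$ and $\varepsilon\in(0,1)$. There is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and all $m$, the likelihood average has margin $\theta\gamma$ with probability at least $1-3\exp(-(1-\varepsilon)\kappa s\gamma m)$.*

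*Proof.* The letter $C$ denotes positive constants depending only on $\boldsymbol\eta,\theta,\varepsilon$. Write $\mathbf v=\sum_ic_i\lambda_i\mathbf z_i$, where now
$$c_i=\frac{s}{1-\theta\|\Pi\mathbf x_i\|}\in\Big[s,\frac s{1-\theta}\Big],\qquad \lambda_i=\ln\frac{Q_{y_i}(y_i^{\boldsymbol\eta})}{Q_{-y_i}(y_i^{\boldsymbol\eta})}.$$
The $\lambda_i$ are independent, bounded and nonconstant, with $\mathbb E\lambda_i=\kappa_{y_i}$ and $\mathbb Ee^{-\lambda_i}=1$. The function $\psi_i(u)=-\ln\mathbb Ee^{-u\lambda_i}$ depends on $i$ only through $y_i$. It is strictly concave and vanishes at 0 and 1, so it is positive in between. By Taylor's formula, $\psi_i(u)\ge\kappa_{y_i}u-Cu^2$ on $[0,1]$.

*The norm of $\mathbf v$.* For a unit vector $\mathbf u\in\ker\Pi$,
$$|\mathbf u\cdot\mathbb E\mathbf v|\le C\sum_i|\mathbf u\cdot\mathbf x_i|\le Cm\sqrt{\mathbf u\cdot\Sigma\mathbf u}\le Cm\gamma^{1/4}.$$
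Theorem 1 with $L=\kappa s\gamma m$ gives $\|\mathbf v-\mathbb E\mathbf v\|\le Cm\sqrt\gamma$ with probability at least $1-2e^{-\kappa s\gamma m}$. On this event,
$$\|\mathbf v\|\le R:=\sum_ic_i\kappa_{y_i}\|\Pi\mathbf x_i\|+Cm\gamma^{1/4}.$$

*The component along the target.* The number $R$ does not depend on the noise. For $t>0$, Markov's inequality gives
$$\mathbb P\{\mathbf w^*\cdot\mathbf v\le\theta\gamma R\}\le e^{-J(t)},\qquad J(t)=\sum_i\psi_i(tc_ia_i)-t\theta\gamma R .$$
It remains to find $t$ with $J(t)\ge(1-\varepsilon)\kappa s\gamma m$.

Suppose that $\|\Pi\mathbf w^*\|>\gamma^{1/8}$. Then $\sum_ia_i\ge\sum_ia_i^2=m\,\mathbf w^*\cdot\Sigma\mathbf w^*\ge m\gamma^{3/4}$. Take $t=(1-\theta)/(2s)$, so that $tc_ia_i\le1/2$. By concavity, $\psi_i(u)\ge2u\,\psi_i(1/2)$ on $[0,1/2]$. Hence $J(t)\ge m\gamma^{3/4}/C-Cm\gamma$, which suffices for small $\gamma$.

Suppose that $\|\Pi\mathbf w^*\|\le\gamma^{1/8}$. The Cauchy–Schwarz inequality gives $\theta\|\Pi\mathbf x_i\|+s\|\mathbf x_i-\Pi\mathbf x_i\|\le1$, that is, $c_i\|\mathbf x_i-\Pi\mathbf x_i\|\le1$. Therefore
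$$c_ia_i\le c_i\big(\|\mathbf x_i-\Pi\mathbf x_i\|+\|\Pi\mathbf w^*\|\big)\le1+C\gamma^{1/8}.$$
Take $t=1-\varepsilon/2$. For small $\gamma$ we have $tc_i\gamma\le tc_ia_i\le1-\varepsilon/4$. Since $\psi_i$ is concave and $\psi_i(1-\varepsilon/4)$ is a positive constant, for small $\gamma$
$$\psi_i(tc_ia_i)\ge\min\{\psi_i(tc_i\gamma),\psi_i(1-\varepsilon/4)\}\ge tc_i\kappa_{y_i}\gamma-C\gamma^2 .$$
It follows that
$$J(t)\ge t\gamma\sum_i\kappa_{y_i}c_i\big(1-\theta\|\Pi\mathbf x_i\|\big)-Cm\gamma^{5/4}\ge m\gamma\big(t\kappa s-C\gamma^{1/4}\big),$$
which again suffices for small $\gamma$. ∎

We can now state the main result.

**Theorem 2.** *Let $\mathcal S^{\boldsymbol\eta}$ be a noisy sample of size $m$ from a $\gamma$-separable distribution. In each of the following cases, with probability at least $1-\delta$, all $n$ points output by Algorithm 1 have margin $\theta\gamma$.*

*(a) Median averages are used, $\theta\in[0,1]$, and*
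$$m\ge\frac{12000\,\nu\ln(8n/\delta)}{\gamma\,(\gamma+\sqrt{1-\theta^2})}.$$

*(b) Likelihood averages are used, $\eta^+,\eta^->0$, $\theta<1$, $\varepsilon>0$, $\gamma\le\gamma_0(\boldsymbol\eta,\theta,\varepsilon)$, and*
$$m\ge\frac{2(1+\varepsilon)\ln(3n/\delta)}{\kappa\,\gamma\sqrt{1-\theta^2}}.$$

*For a single point computed from the whole sample, half these sizes suffice.*

*Proof.* Condition on the clean sample and the hyperplanes. Each selected side contains at least $m/2$ examples, and the law of their noise is unchanged. In case (a), apply Proposition 2 to each side with $\delta/n$ in place of $\delta$. In case (b), apply Proposition 3 with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$. Each point fails with probability at most $\delta/n$. The last assertion is the statement of the two propositions. ∎

## 4 Lower Bounds

The results of this section hold for all procedures, whatever their running time, and whether or not they output averages.

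**High Confidence.** We construct $N$ targets for which no single output is valid, and any two of which disagree on only a fraction $2/N$ of the examples.

**Lemma 3.** *Let $\gamma\le1/10$, $r=\max(s,3\gamma)$ and $N=\lceil\sqrt{1-\gamma^2}/(\gamma r)\rceil$. There are unit vectors $\mathbf x_1,\dots,\mathbf x_N$ and $\mathbf w_1^*,\dots,\mathbf w_N^*$ such that*

*(i) $\mathbf w_j^*\cdot\mathbf x_j\le-\gamma$, and $\mathbf w_j^*\cdot\mathbf x_i\ge\gamma$ for $i\ne j$;*

*(ii) no point has margin $\theta\gamma$ for all the targets $\mathbf w_j^*$.*

*Proof.* Let $\mathbf u_1,\dots,\mathbf u_N$ be unit vectors forming a regular simplex, so that $\sum_j\mathbf u_j=0$ and $\mathbf u_i\cdot\mathbf u_j=-1/(N-1)$ for $i\ne j$. Let $\mathbf e$ be a unit vector orthogonal to them. With $b=\sqrt{1-r^2}$, $p\in[0,\theta\gamma]$ and $q=\sqrt{1-p^2}$, put
$$\mathbf x_j=b\,\mathbf e+r\,\mathbf u_j,\qquad \mathbf w_j^*=p\,\mathbf e-q\,\mathbf u_j .$$
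We have $b\le\theta$ and $N-1<q/(\gamma r)$. For $p=\theta\gamma$ and $i\ne j$, this gives
$$\mathbf w_j^*\cdot\mathbf x_i=pb+\frac{qr}{N-1}>\gamma b^2+\gamma r^2=\gamma,\qquad \mathbf w_j^*\cdot\mathbf x_j=pb-qr\le\gamma-3q\gamma<-\gamma .$$
Both inequalities are strict, so if $\theta>0$ we can choose $p<\theta\gamma$ and keep (i). If $\theta=0$ we keep $p=0$.

For every $\mathbf v$, the mean of the numbers $\mathbf w_j^*\cdot\mathbf v$ is $p\,\mathbf e\cdot\mathbf v$. One of them is therefore at most $p\|\mathbf v\|$, which proves (ii). ∎

The next step is the usual change of measure by Hölder's inequality.

**Lemma 4.** *In the setting of Lemma 3, let $y$ be a class with $\eta^{-y}>0$. For $t>0$, put $M_y(t)=\sum_{u=\pm1}Q_y(u)^{1+t}Q_{-y}(u)^{-t}$. Then*
$$m^*(\gamma,\theta,\delta)\ge N\,\frac{t\ln(1/\delta)-(1+t)\ln N}{M_y(t)-1}.$$

*Proof.* Draw the inputs uniformly from $y\mathbf x_1,\dots,y\mathbf x_N$. Let $P_j$ be the law of $m$ noisy examples under the target $\mathbf w_j^*$, together with the internal randomness of the procedure. Under $P_j$, every input except $y\mathbf x_j$ has class $y$. Let $P_0$ be the corresponding law when all inputs have class $y$. By independence,
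$$\mathbb E_{P_j}\Big(\frac{dP_0}{dP_j}\Big)^{1+t}=\Big(1+\frac{M_y(t)-1}N\Big)^m\le e^{m(M_y(t)-1)/N}.$$
Let $F_j$ be the event that the output does not have margin $\theta\gamma$ for $\mathbf w_j^*$. By (i), a valid procedure has $P_j(F_j)\le\delta$. By (ii), the events $F_j$ cover all outcomes, so $P_0(F_j)\ge1/N$ for some $j$. For this $j$, Hölder's inequality gives
$$N^{-(1+t)}\le P_0(F_j)^{1+t}\le\delta^t\,e^{m(M_y(t)-1)/N}.$$
Since $M_y(t)>1$, taking logarithms proves the claim. ∎

**Theorem 3.** *(a) For $\gamma\le1/10$, $\delta\le\gamma^5$ and every $\theta\in[0,1]$,*
$$\frac{\bar\eta}{16}\cdot\frac{\nu\ln(1/\delta)}{\gamma(\gamma+\sqrt{1-\theta^2})}\ \le\ m^*(\gamma,\theta,\delta)\ \le\ \left\lceil\frac{6000\,\nu\ln(8/\delta)}{\gamma(\gamma+\sqrt{1-\theta^2})}\right\rceil .$$

*(b) Fix $\eta^+,\eta^->0$ and $\theta<1$. If $\gamma\to0$ and $\ln(1/\delta)/\ln(1/\gamma)\to\infty$, then*
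$$m^*(\gamma,\theta,\delta)=(1+o(1))\,\frac{\ln(1/\delta)}{\kappa\,\gamma\sqrt{1-\theta^2}}.$$

*Proof.* The upper bounds are Propositions 2 and 3. For the lower bounds, note that $N\le1+1/(3\gamma^2)\le\gamma^{-2}$.

(a) We may assume that $\bar\eta>0$. Apply Lemma 4 with $t=1$ and $\eta^{-y}=\bar\eta$. Then
$$M_y(1)-1=\frac{\rho^2}{\bar\eta(1-\bar\eta)}=\frac1{\bar\eta\nu},\qquad \ln\frac1\delta-2\ln N\ge\frac15\ln\frac1\delta,\qquad N\ge\frac{0.99}{3\gamma(\gamma+s)},$$
and $0.99/15>1/16$.

(b) Here $N\sim1/(\gamma s)$ and $\ln N=o(\ln(1/\delta))$. Choose $y$ with $\kappa_y=\kappa$. For each fixed $t>0$, Lemma 4 gives
$$\liminf\frac{\gamma s\,m^*}{\ln(1/\delta)}\ge\frac t{M_y(t)-1}.$$
Since $M_y(0)=1$ and $M_y'(0)=\kappa_y$, the right side tends to $1/\kappa$ as $t\to0$. ∎

*Remark 2.* When $\bar\eta$ is bounded away from zero, the bounds in (a) also agree in their dependence on the noise. In particular, if $\eta^+=\eta^-\to1/2$ with $\gamma\le1/10$ and $\delta\le\gamma^5$ fixed, then $m^*$ has order $1/\rho^2$. The factor $1/\rho$ printed in Theorem 2 of [1] is therefore not attainable in general. Theorem 2(a) above attains it when one noise rate is zero, since then $\nu=1/\rho$.

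**Fixed Confidence.** A nearly linear dependence on $1/\gamma$ remains necessary when $\delta$ does not decrease with $\gamma$, even if only a correct label is required.

**Proposition 4.** *Fix $\eta^+,\eta^->0$ and $\varepsilon\in(0,1)$. There is $\delta_0>0$ such that $m^*(\gamma,0,\delta_0)>\gamma^{-1+\varepsilon}$ for all sufficiently small $\gamma$.*

*Proof.* Choose $1-\varepsilon<\beta<\alpha<1$. Put $N=\lceil\gamma^{-\beta}\rceil$ and let $m\le\gamma^{-1+\varepsilon}$. Let $A,A',A_1,\dots,A_N$ be independent positive stable variables with $\mathbb Ee^{-uA}=e^{-u^\alpha}$ [14, XIII.6]. They are unbounded, and for $t_j\ge0$ the sum $\sum_jt_jA_j$ has the law of $(\sum_jt_j^\alpha)^{1/\alpha}A$.

Draw the inputs uniformly from orthonormal vectors $\mathbf e_1,\dots,\mathbf e_N$. Take a random target proportional to $\sum_j\sigma_jA_j\mathbf e_j$, where the $\sigma_j$ are independent uniform signs. Its margin is at least $\min_jA_j/\sum_jA_j$. Markov's inequality gives $\mathbb P\{A\le t\}\le\exp(1-t^{-\alpha})$. So for every fixed $c>0$, with probability $1-o(1)$, we have $\min_jA_j\ge N^{-c}$ and $\sum_jA_j\le N^{1/\alpha+c}$. Choosing $c$ with $\beta(1/\alpha+2c)<1$ shows that the margin is at least $\gamma$ with probability $1-o(1)$.

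Fix an integer $k$ with $k(\beta-1+\varepsilon)>1$. The probability that some input occurs at least $k$ times is at most $N(m/N)^k=o(1)$. Condition on a sample in which this does not happen, and on the output $\mathbf v$ of the procedure. Each $\sigma_j$ then takes either value with probability at least some $q=q(k,\boldsymbol\eta)>0$. The $A_j$ remain independent of the signs and keep their law, because the sample does not depend on them.

Let $v_j=\mathbf v\cdot\mathbf e_j$. If all $v_j$ vanish, the procedure fails. Otherwise, scale $\mathbf v$ so that $\sum_j|v_j|^\alpha=1$, and let $V=\sum_{j:\sigma_jv_j<0}|v_j|^\alpha$. Since $V\le1$ and $\mathbb EV\ge q$, we have $\mathbb P\{V\ge q/2\}\ge q/2$. Given the signs, $\sum_j\sigma_jv_jA_j$ has the law of $(1-V)^{1/\alpha}A-V^{1/\alpha}A'$. The conditional probability of failure is therefore at least
$$2\delta_0:=\frac q2\,\mathbb P\{A\le(q/2)^{1/\alpha}A'\}>0 .$$
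After discarding the two events of probability $o(1)$, some target of margin at least $\gamma$ makes the procedure fail with probability greater than $\delta_0$. ∎

*Remark 3.* The lower bounds do not rely on the existence of several separators. Add the two positive examples $\gamma\mathbf w^*\pm\sqrt{1-\gamma^2}\,\mathbf u$, where $\mathbf u$ is a unit vector orthogonal to $\mathbf w^*$, with arbitrarily small mass. Then $\mathbf w^*$ is the only unit vector achieving margin $\gamma$, and the law of the sample changes arbitrarily little.

## 5 Conclusion

Under class-conditional noise, correctly labelled examples that keep any fixed fraction $\theta<1$ of the margin can be generated from a sample of order $\gamma^{-1}\ln(n/\delta)$. The order $\gamma^{-2}\ln(n/\delta)$ used in [1] suffices to keep the whole margin. At high confidence, the trade-off between these two regimes is optimal, and for fixed $\theta<1$ likelihood averages attain the best possible constant.

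Our lower bounds concern a single point, so they match the factor $\ln(n/\delta)$ only when $n$ is at most polynomial in $1/\delta$. The exact order of $m^*$ at fixed $\delta$ remains open. We also make no claim that a classifier trained on the generated points has small error. Since learning needs $\Omega(\gamma^{-2})$ examples, our results show that generating clean examples is strictly easier than learning the target.
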